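# How Much Interaction Does It Take to Learn an Entire Loss Function Privately?

Claude

*Autonomous unpublished manuscript*

***Abstract*—Protocols for convex learning under local differential privacy usually return a single model. An analyst who later changes the regularizer or the constraints must go back to the users. A uniform approximation of the loss function would answer all such requests at once.**

**The values to be estimated are fixed in advance, so it is unclear what interaction can offer. We ask whether it helps, and how many rounds are needed.**

**We answer both questions for convex Lipschitz losses in every fixed dimension $p$. For $p\ge4$, error $\alpha$ at privacy level $\varepsilon\le 1$ takes $\Theta(\varepsilon^{-2}\alpha^{-(p+1)/2}\log(1/\alpha))$ users. Two rounds, with one bit per user, attain this bound, and the lower bound holds for any number of rounds. A single round is polynomially worse. For $p\le3$, a single round is optimal up to logarithmic factors.**

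***Keywords*—Local differential privacy, uniform approximation, round complexity, Macbeath regions.**

## I. Introduction

Data are often collected long before anyone settles on how to use them. A fitted model may later need a sparsity penalty, a new prior, or a constraint imposed by policy. With raw data on hand, one simply solves the new problem. Under *local differential privacy* (LDP), the server holds only randomized reports, and reports gathered for one problem may say little about the next.

Smith, Thakurta and Upadhyay [17] asked how much interaction is needed to *minimize* a convex loss in this model. Along the way they introduced a stronger goal, *uniform approximation*, in which the server learns the loss at every parameter value. In dimension one they achieved error $\alpha$ with $\tilde O(\varepsilon^{-2}\alpha^{-2})$ users and no interaction. Running that protocol along random lines gave them an optimizer in dimension $p$ that uses $\tilde O(\varepsilon^{-2}\alpha^{-(p+1)})$ users.

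In that work and its successors, uniform approximation is a substitute for interaction. Here we ask whether uniform approximation itself benefits from interaction. An interactive optimizer saves users by discarding most of the parameter space. A protocol that must be accurate everywhere cannot do so.

**Contributions.** We show that interaction helps polynomially from dimension four onward, and that the second round delivers all of the benefit. For $p\ge 4$ we determine the optimal number of users up to a factor depending only on $p$.

Our protocol uses its first round to learn *where, and in which directions,* the loss bends. The second round measures the loss in a basis adapted to that shape. Our lower bound allows arbitrary interaction, and it holds even for least absolute deviations regression.

### A. Background

**Differential privacy.** There are $n$ users with inputs $d_1,\dots,d_n$ from a universe $\mathcal D$. In each *round*, the server sends requests to some users and receives their replies. Public randomness is allowed. The *transcript* consists of all messages, the public coins and the server's coins.

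**Definition 1** ([13]). *A protocol is $\varepsilon$-LDP if changing one user's input changes the probability of each set of transcripts by a factor of at most $e^\varepsilon$.*

Our protocols contact each user once. Our lower bounds allow a user to speak any finite number of times. We assume $0<\varepsilon\le1$.

**Convex losses.** Let $B$ be the Euclidean unit ball in $\mathbb R^p$, and let $\mathcal C\subseteq B$ be closed and convex. Each loss $\ell(\cdot\,;d)$ is convex and 1-Lipschitz on $\mathcal C$. We normalize it so that $|\ell|\le2$. The inputs are drawn i.i.d. from an unknown distribution $\mathcal P$, and the *risk* is $L(\theta)=\mathbb E_{d\sim\mathcal P}\,\ell(\theta;d)$. The formula $\inf_{\theta\in\mathcal C}\{\ell(\theta;d)+\|x-\theta\|\}$ extends each loss to a convex 1-Lipschitz function of $x\in\mathbb R^p$, and our protocols use this extension.

**Definition 2.** *A function $\hat L$ is a* uniform approximation *with error $\alpha$ if $\sup_{\mathcal C}|\hat L-L|\le\alpha$. A map $\hat\theta:B\to\mathcal C$* solves all tilts *with error $\alpha$ if, for every $y\in B$, the point $\hat\theta(y)$ minimizes $L(\theta)-\langle y,\theta\rangle$ over $\mathcal C$ to within $\alpha$.*

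A uniform approximation lets the analyst minimize $L$ plus any regularizer, over any subset of $\mathcal C$, to within $O(\alpha)$. In particular, it solves all tilts. We prove upper bounds for the stronger task and lower bounds for the weaker one.

**Notation.** Constants hidden in $O(\cdot)$, $\lesssim$ and $\asymp$ depend only on $p$, as does the meaning of "sufficiently small". A tilde hides powers of $\log(1/\alpha)$. We write $|E|$ for the volume of a body $E$ and $\operatorname{avg}_E g$ for the average of $g$ over it.

### B. Summary of Results

**A Two-Round Protocol.**

**Theorem 3** (Theorem 12, informal). *For $p\ge4$, there is a two-round $\varepsilon$-LDP protocol that uniformly approximates $L$ with error $\alpha$ using $O(\varepsilon^{-2}\alpha^{-(p+1)/2}\log(1/\alpha))$ users, each of whom sends one bit.*

To see where the exponent comes from, suppose that $L$ is smooth. Then $L$ is within $O(\alpha)$ of affine on cubes of side $\sqrt\alpha$. An individual loss may still have a crease. The crease meets about $\alpha^{-(p-1)/2}$ cubes and causes a deviation of about $\sqrt\alpha$ in each. The user's vector of deviations therefore has squared norm about $\alpha^{(3-p)/2}$, and private mean estimation multiplies this by $\varepsilon^{-2}\alpha^{-2}$.

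For general $L$ the cubes must be replaced by thin cells of unknown position and orientation. We prove that the same norm bound holds for the cells of *any* convex reference function, however unrelated it is to the user's loss. One round cannot find all of the right cells. We show that it finds them well enough for the second round to cover the remaining uncertainty with fine grids.

**Further Rounds Do Not Help.**

**Theorem 4** (Theorem 15, informal). *For $p\ge2$, every $\varepsilon$-LDP protocol that solves all tilts with error $\alpha$ for least absolute deviations regression needs $\Omega(\varepsilon^{-2}\alpha^{-(p+1)/2}\log(1/\alpha))$ users.*

Thus, for $p\ge4$, the optimal error is of order $(\log(n\varepsilon^2)/n\varepsilon^2)^{2/(p+1)}$. By contrast, $O(\varepsilon^{-2}\alpha^{-2})$ users suffice for one tilt announced before an interactive protocol starts [7].

**Comparison with One Round.** Appendix B uses the same tools to supply the noninteractive baseline. Figure 1 collects the bounds.

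| Dimension | One round | Two rounds | Any number of rounds |
|---|---|---|---|
| $p\le3$ | $\tilde\Theta(\alpha^{-2})$ | $\tilde\Theta(\alpha^{-2})$ | $\tilde\Theta(\alpha^{-2})$ |
| $p\ge4$ | $\tilde\Theta(\alpha^{-(p-1)})$ | $\Theta(\alpha^{-(p+1)/2}\log\frac1\alpha)$ | $\Theta(\alpha^{-(p+1)/2}\log\frac1\alpha)$ |

*Figure 1. The value of $n\varepsilon^2$ needed for error $\alpha$, in the worst case over convex Lipschitz losses, for either task in Definition 2.*

**Case Study: Averaging Convex Sets.** In Appendix C each user holds a convex set in $\mathbb R^k$, where $k\ge5$. Estimating the mean set in Hausdorff distance takes $\Theta(\varepsilon^{-2}\alpha^{-k/2}\log(1/\alpha))$ users, and two rounds are necessary and sufficient to attain this.

### C. Related Work

The closest work is [17]. Wang *et al.* [18] improved its noninteractive bound by polynomial approximation, under higher-order smoothness or a generalized linear structure. Dagan and Feldman [6] proved exponential lower bounds for noninteractive optimization in high dimension. These papers do not give interactive rates for the entire risk function.

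The values of $L$ form a fixed workload of linear queries. Edmonds, Nikolov and Ullman [9] characterized the *noninteractive* complexity of such workloads by an approximate factorization norm, and our one-round bounds follow their approach. Our main protocol chooses its second factorization from the answers to the first, and it is polynomially better than every fixed factorization. Interaction is also known to help for parity and pointer-chasing problems [12, 13], sparse mean estimation [2] and pairwise statistics [11].

Our cells are a version of Macbeath regions, and Lemma 6 is the corresponding version of their classical overlap property [10]. Hierarchies of such regions appear in [1]. Arya *et al.* [3] bound the number of disjoint regions of a given width and volume. Lemma 8(3) resembles their bound, but it weights each region by the nonlinearity of a second convex function. Its proof uses exponential tilting as a change of variables, a device taken from [5, 14].

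Our randomizer is a variant of that of Duchi *et al.* [7]. Lemma 16 uses the transcript factorization familiar from [4, 8]. The logarithm in our lower bound arises as it does in sequential support recovery [16].

## II. Nets Adapted to a Convex Function

This section contains the geometry behind the protocol. Fix a convex 1-Lipschitz function $f$ on $\mathbb R^p$, called the *reference*, and put $F(x)=f(x)+\|x\|^2/2$.

**Definition 5.** *The* cell *of height $h>0$ at $x$ is $x+M_h(x)$, where*
$$M_h(x)=\{v:\ F(x+v)+F(x-v)-2F(x)\le h\}.$$
*The* nonlinearity *of a function $g$ on a set $S$ is $\operatorname{osc}(g;S)=\inf_a\sup_S|g-a|$, where $a$ ranges over affine functions.*

When $f=0$, we have $M_h(x)=\sqrt hB$.

**Lemma 6.** *Each $M_h(x)$ is a symmetric convex body. For $h\le1$:*

1) *$(h/3)B\subseteq M_h(x)\subseteq\sqrt hB$, and $M_h(x)\subseteq M_{2h}(x)\subseteq2M_h(x)$.*
2) *If $x'\in x+M_h(x)/8$, then $M_h(x)/4\subseteq M_h(x')\subseteq4M_h(x)$.*

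*Proof:* The second difference in Definition 5 is an even convex function of $v$. It lies between $\|v\|^2$ and $2\|v\|+\|v\|^2$. This gives everything except part 2.

Let $M=M_h(x)$ and suppose that $x'\in x+M/2$. After subtracting an affine function that supports $F$ at $x$, we have $0\le F\le h$ on $x+M$. Hence $M/2\subseteq M_{2h}(x')\subseteq2M_h(x')$. If moreover $x'\in x+M/8$, then $x\in x'+M_h(x')/2$, and we can exchange the roles of $x$ and $x'$. ∎

We will also use the following fact. If $g\ge0$ is convex and $M$ is a symmetric convex body, then
$$\sup_{x+M/2}g\le2^p\operatorname{avg}_{x+M}g.\tag{1}$$
Indeed, for $x'\in x+M/2$, the value $g(x')$ is at most the average of $g$ over $x'+M/2\subseteq x+M$.

The next lemma is the main geometric step. It assumes no relation between $g$ and the reference.

**Lemma 7.** *For every convex 1-Lipschitz $g$ on $\mathbb R^p$ and every $h\le1$,*
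$$\int_{5B}\frac{\operatorname{osc}(g;\,x+M_h(x)/2)}{|M_h(x)|^2}\,dx\lesssim h^{1-p}.$$

*Proof:* For $y\in\mathbb R^p$, let $\mu_y$ be the probability distribution with density proportional to $\exp((\langle y,x\rangle-F(x))/h)$. Let $m(y)$ be its mean and $\Sigma(y)$ its covariance. Differentiating under the integral gives $Dm=\Sigma/h\succ0$, so $m$ is an injective local diffeomorphism. Integration by parts gives $\mathbb E_{\mu_y}\nabla F=y$, so $\|m(y)-y\|\le1$. The image of $m$ is therefore closed as well as open, and $m$ is a diffeomorphism of $\mathbb R^p$.

We first compare $\mu_y$ with the cell at $x=m(y)$. Write $M=M_h(x)$, and let $\rho$ be the density of $\Sigma^{-1/2}(X-x)$ for $X\sim\mu_y$. It is log-concave, with mean zero and identity covariance. Every such density satisfies $\rho\lesssim1$ everywhere and $\rho\gtrsim1$ on $B/9$ [15, Theorem 5.14]. Now
$$\Sigma^{-1/2}M=\Big\{v:\ \log\frac{\rho(0)^2}{\rho(v)\rho(-v)}\le1\Big\}.$$
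The function in braces is convex, vanishes at $0$, and is $O(1)$ on $B/9$. So the set contains a ball of radius $\Omega(1)$. On the set we have $\rho\ge\rho(0)^2/(e\sup\rho)\gtrsim1$, so its volume is $O(1)$. It follows that
$$|M|^2\asymp\det\Sigma(y),\qquad\text{and $\mu_y$ has density $\gtrsim1/|M|$ on $x+M$.}\tag{2}$$

Next consider the smooth vector field $V(y)=\mathbb E_{\mu_y}\nabla g(X)$, which has norm at most 1. Let $a$ be an affine function supporting $g$ at $x$. By convexity, (2) and (1),
$$h\operatorname{div}V(y)=\mathbb E\langle\nabla g(X),X-x\rangle\ \ge\ \mathbb E g(X)-g(x)=\mathbb E(g-a)(X)\ \gtrsim\ \operatorname{osc}(g;x+M/2).$$
In particular, $\operatorname{div}V\ge0$. The divergence theorem gives $\int_{6B}\operatorname{div}V\,dy\lesssim1$.

Finally, substitute $x=m(y)$. The image of $6B$ contains $5B$, and by (2) we have $dy=h^p\,dx/\det\Sigma\asymp h^p\,dx/|M_h(x)|^2$. The lemma follows. ∎

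We now discretize. Put $\kappa=2^{-15}/\sqrt p$ and $D_h=(3+\sqrt h)B$. For each *level* $h\in\{1,\frac12,\frac14,\dots\}$, let $X_h$ be a maximal subset of $D_h$ for which the bodies $x+\kappa M_h(x)$, $x\in X_h$, are disjoint. By Lemma 6(1), $X_h$ has $O(h^{-p})$ points. Write
$$b_h(x;g)=\operatorname{osc}(g;\,x+M_h(x)/16).$$

**Lemma 8.** *The nets have the following properties.*

1) *For each $\theta\in D_h$ there is an $x\in X_h$ with $\theta-x\in17\kappa\,(M_h(x)\cap M_h(\theta))$ and $|M_h(x)|\asymp|M_h(\theta)|$.*
2) *Each $\theta\in D_{h/2}$ is a convex combination of points of $X_h\cap(\theta+M_h(\theta)/128)$.*
3) *For every convex 1-Lipschitz $g$ and every nonempty $Y\subseteq X_h$,*
$$\sum_{x\in Y}b_h(x;g)^2\lesssim h^{3/2-p}\max_{x\in Y}|M_h(x)|.$$

*Proof:* By maximality, $\theta+\kappa M_h(\theta)$ meets $x+\kappa M_h(x)$ for some $x\in X_h$. Applying Lemma 6(2) at a common point shows that each of $M_h(\theta)$ and $M_h(x)$ lies in 16 times the other. This gives part 1.

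For part 2, write $M=M_h(\theta)$. Given a direction $w$, let $v$ maximize $\langle w,\cdot\rangle$ on $M$, and put $\theta'=\theta+v/256\in D_h$. Part 1 gives an $x\in X_h$ with
$$x-\theta'\in17\kappa M_h(\theta')\subseteq68\kappa M\subseteq M/256.$$
Then $x\in\theta+M/128$ and $\langle w,x-\theta\rangle\ge0$. So no hyperplane strictly separates $\theta$ from the stated finite set.

For part 3, let $x\in X_h$ and $x'\in x+\kappa M_h(x)$. By Lemma 6(2), $|M_h(x')|\asymp|M_h(x)|$ and $x'+M_h(x')/2\supseteq x+M_h(x)/16$. Restricting the integral in Lemma 7 to the disjoint bodies $x+\kappa M_h(x)\subseteq 5B$ gives
$$\sum_{x\in X_h}\frac{b_h(x;g)}{|M_h(x)|}\lesssim h^{1-p}.$$
Combine this with $b_h(x;g)\le\sqrt h$, which holds because $g$ is 1-Lipschitz. ∎

For each $\theta\in D_{h/2}$, fix a representation $\theta=\sum_x\lambda_xx$ as in part 2, measurably in $\theta$. Define
$$I_hg(\theta)=\sum_x\lambda_xg(x),\qquad J_hg(\theta)=I_hg(\theta)-g(\theta).$$
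Both operators are linear in $g$. Since $J_h$ vanishes on affine functions,
$$|J_hg(\theta)|\le2\operatorname{osc}(g;\,\theta+M_h(\theta)/128).\tag{3}$$

## III. Uniform Approximation in Two Rounds

We build the protocol in three steps. HIERARCHY (Figure 2) estimates the risk on the nets of a given reference. SURVEY (Figure 3) is the first round, and finds a reference. REFINE (Figure 4) is the second round.

Throughout, $\alpha$ is a sufficiently small power of $1/2$, and levels range over $1,\frac12,\dots,\alpha$. Users are divided into groups of size $m$, and
$$\sigma=\sqrt{\log(1/\alpha)/(m\varepsilon^2)}.$$
All access to the data goes through the following standard tool, proved in Appendix A.

**Lemma 9.** *Let $v$ map $\mathcal D$ into the ball of radius $R$ in a Hilbert space, and let $W$ be a set of $\alpha^{-O(1)}$ vectors in that space. There is a one-round $\varepsilon$-LDP protocol, in which each of $m$ users sends one bit, that estimates $\langle w,\mathbb Ev(d)\rangle$ for every $w\in W$. With probability at least $1-\alpha$, every estimate has error $O(\sigma R\|w\|)$.*

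### A. Estimating the Risk on the Nets

> **Input.** A reference $f$ and one group of users. Put $\omega_h=(h/\alpha)^{1/8}$ if $p\ge4$, and $\omega_h=1$ otherwise.
>
> **User side computation.** A user with loss $g=\ell(\cdot\,;d)$ forms a vector with entries $\omega_1g(x)$ for $x\in X_1$, and $\omega_hJ_{2h}g(x)$ for each level $h<1$ and each $x\in X_h$. She reports it through Lemma 9.
>
> **Server side computation.** Estimate the mean of each entry and divide by its weight. Then estimate $L$ on $X_{1/2},X_{1/4},\dots,X_\alpha$ in turn, using $L(x)=I_{2h}L(x)-J_{2h}L(x)$.
>
> **Output.** The resulting estimates of $I_hL(\theta)$, for all levels $h$ and all $\theta\in3B$.

*Figure 2. Estimation on adapted nets (HIERARCHY).*

**Lemma 10.** *For every reference, with probability at least $1-\alpha$, all outputs of HIERARCHY have error $O(\sigma\alpha^{(3-p)/4})$ if $p\ge4$, and $O(\sigma\log^{3/2}(1/\alpha))$ if $p\le3$.*

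*Proof:* By (3) and Lemma 6(1), $|J_{2h}g(x)|\le2b_h(x;g)$ for $x\in X_h$. Level 1 contributes $O(1)$ bounded values of $g$. Since $|M_h(x)|\lesssim h^{p/2}$, Lemma 8(3) bounds the squared norm of each user's vector by
$$R^2\lesssim\sum_h\omega_h^2\,h^{(3-p)/2}.$$
This is $O(\alpha^{(3-p)/2})$ for $p\ge4$ and $O(\log(1/\alpha))$ for $p\le3$.

By Lemma 9, each unweighted coefficient at level $h$ is estimated to within $O(\sigma R/\omega_h)$. Convex combinations do not increase the largest error, so every output has error $O(\sigma R\sum_h1/\omega_h)$. The sum is $O(1)$ for $p\ge4$ and $O(\log(1/\alpha))$ otherwise. ∎

For the rest of this section, assume that
$$p\ge4,\qquad m\ge\varepsilon^{-2}\alpha^{-(p+1)/2}\log(1/\alpha).\tag{4}$$
Then $\sigma\le\alpha^{(p+1)/4}$, and HIERARCHY has error $O(\alpha)$.

### B. The First Round

The first round estimates averages of $L$ over ellipsoids. Its accuracy depends only on the volume of the ellipsoid, however thin the ellipsoid is. Define the tolerance
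$$\tau(E)=\alpha+\alpha^{1+p/4}|E|^{-1/2}.$$
Let $\mathcal E$ be the family of ellipsoids $x+AB\subseteq3B$ for which $A$ is invertible and all entries of $x$ and $A$ are multiples of $\alpha^2$. It has $\alpha^{-O(1)}$ members.

> **Input.** Two groups of users. All nets and operators use the reference $0$.
>
> **User side computation.** The first group runs HIERARCHY. Each user in the second group reports $J_\alpha\ell(\cdot\,;d)\in L^2(3B)$ through Lemma 9, with $W=\{\mathbf 1_E/|E|:E\in\mathcal E\}$.
>
> **Server side computation.** For each $E\in\mathcal E$, form an estimate $e_E$ of $\operatorname{avg}_EL=\operatorname{avg}_EI_\alpha L-\operatorname{avg}_EJ_\alpha L$.
>
> **Output.** A convex 1-Lipschitz $f$ on $\mathbb R^p$ that minimizes $\max_{E\in\mathcal E}|\operatorname{avg}_Ef-e_E|/\tau(E)$ to within 1.

*Figure 3. The first round (SURVEY).*

**Lemma 11.** *With probability at least $1-2\alpha$, the output of SURVEY satisfies*
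$$|\operatorname{avg}_E(L-f)|\lesssim\tau(E)\tag{5}$$
*for every $E=x+AB$ with $\|x\|\le3/2$ and $\frac{\alpha}{6\sqrt p}B\subseteq AB\subseteq B$.*

*Proof:* With reference $0$, the cells of height $\alpha$ are balls of radius $\sqrt\alpha$. For each loss $g$, inequality (3) gives $|J_\alpha g|\le\sqrt\alpha$. Together, (3) and Lemma 7 give $\int_{3B}|J_\alpha g|\lesssim\alpha$. Hence $\|J_\alpha g\|_{L^2(3B)}\lesssim\alpha^{3/4}$.

Since $\mathbf 1_E/|E|$ has norm $|E|^{-1/2}$, Lemmas 9 and 10 show that, with probability at least $1-2\alpha$,
$$|e_E-\operatorname{avg}_EL|\lesssim\alpha+\sigma\alpha^{3/4}|E|^{-1/2}\le\tau(E)\quad\text{for all }E\in\mathcal E.$$
The function $L$ is itself a candidate in the server's minimization, so (5) holds on $\mathcal E$.

For any other ellipsoid in the statement, round $x$ and $A$ to multiples of $\alpha^2$. This changes the average of a 1-Lipschitz function by $O(\alpha^2)$. Because $\|A^{-1}\|\lesssim1/\alpha$, it changes the volume by a factor $1+O(\alpha)$. The rounded ellipsoid lies in $\mathcal E$, and (5) follows. ∎

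### C. The Second Round

From now on, cells, nets and operators use the reference $f$ returned by SURVEY. A cell of height $h$ tells us about $L$ as long as its tolerance is $O(h)$. This holds down to the volume
$$V_h=\alpha^{2+p/2}/h^2.$$
At each point we descend through the levels until we reach this volume, and then switch to a grid.

For $\theta\in\mathcal C$, let $h(\theta)$ be the smallest level $h\ge\alpha$ with $|M_h(\theta)|\ge V_h$. Level 1 qualifies because $\alpha$ is small. Let $x(\theta)\in X_{h(\theta)}$ be given by Lemma 8(1), and let $Y_h=\{x(\theta):h(\theta)=h\}$. Then
$$|M_h(x)|\asymp V_h\quad\text{for all }x\in Y_h.\tag{6}$$
To see this, it suffices to bound $|M_h(\theta)|$ from above when $h=h(\theta)$. If $h>\alpha$, minimality gives $|M_h(\theta)|\le2^p|M_{h/2}(\theta)|<2^{p+2}V_h$. If $h=\alpha$, then $|M_h(\theta)|\lesssim\alpha^{p/2}=V_\alpha$.

For $x\in Y_h$, John's theorem gives a matrix $A=A_{h,x}$ with $AB\subseteq M_h(x)\subseteq\sqrt p\,AB$. Define the grid
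$$\Lambda_{h,x}=\{x+Aw:\ w\in(\kappa\alpha/h)\mathbb Z^p,\ \|w\|\le2^{-10}\}\subseteq3B.$$
It has $O((h/\alpha)^p)$ points.

Suppose that $h=h(\theta)$ and $x=x(\theta)$. Then $\theta=x+Aw$ with $\|w\|\le17\kappa\sqrt p$. The corners of a lattice cube containing $w$ have norm at most $18\kappa\sqrt p<2^{-10}$. So there is a convex combination
$$\theta=\sum_{z\in\Lambda_{h,x}}\pi_z(\theta)\,z,\qquad\text{with }\|A^{-1}(z-\theta)\|\le\alpha/h\text{ whenever }\pi_z(\theta)>0.\tag{7}$$

> **Input.** The reference $f$ and two new groups of users.
>
> **User side computation.** The first group runs HIERARCHY with reference $f$. Each user in the second group, with loss $g$, forms a vector with one entry $J_hg(z)$ for each level $h$, each $x\in Y_h$ and each $z\in\Lambda_{h,x}$. She reports it through Lemma 9.
>
> **Server side computation.** For each grid point $z\in\Lambda_{h,x}$, form an estimate $\tilde L(z)$ of $L(z)=I_hL(z)-J_hL(z)$.
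>
> **Output.** The function $\hat L(\theta)=\sum_z\pi_z(\theta)\tilde L(z)$, with the weights from (7).

*Figure 4. The second round (REFINE).*

**Theorem 12.** *Assume (4). SURVEY followed by REFINE is a two-round $\varepsilon$-LDP protocol with $4m$ users, each of whom sends one bit. For every distribution $\mathcal P$, with probability at least $1-4\alpha$,*
$$\sup_{\mathcal C}|\hat L-L|=O(\alpha).$$

*Proof:* Each user takes part in one call to Lemma 9, which gives privacy. For accuracy we bound the noise and the bias separately.

**Claim 13.** *For every reference $f$, with probability at least $1-2\alpha$, all the estimates $\tilde L(z)$ have error $O(\alpha)$.*

*Proof:* Let $z\in\Lambda_{h,x}$. Then $z\in x+2^{-10}M_h(x)$, so Lemma 6(2) gives
$$z+M_h(z)/128\subseteq x+(2^{-10}+2^{-5})M_h(x)\subseteq x+M_h(x)/16.$$
Hence $|J_hg(z)|\le2b_h(x;g)$ by (3). By Lemma 8(3) and (6), each vector in the second group has squared norm at most a constant times
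$$\sum_h\Big(\frac h\alpha\Big)^ph^{3/2-p}\,V_h=\alpha^{2-p/2}\sum_hh^{-1/2}\lesssim\alpha^{(3-p)/2}.$$
It has $O(\alpha^{-p}\log(1/\alpha))$ entries. Lemma 9 therefore estimates each $J_hL(z)$ to within $O(\sigma\alpha^{(3-p)/4})=O(\alpha)$. Lemma 10 does the same for $I_hL(z)$. ∎

**Claim 14.** *On the event of Lemma 11, $|\sum_z\pi_z(\theta)L(z)-L(\theta)|\lesssim\alpha$ for all $\theta\in\mathcal C$.*

*Proof:* Let $h=h(\theta)$, $x=x(\theta)$ and $A=A_{h,x}$. Put $E=x+AB$ and $E'=x+AB/2$. By Lemma 6(1), both ellipsoids satisfy the conditions of Lemma 11. By (6), both have tolerance $O(h)$.

Convexity of $f$ and the inclusion $AB\subseteq M_h(x)$ give
$$\operatorname{avg}_Ef-\operatorname{avg}_{E'}f\le\operatorname{avg}_Ef-f(x)\le h/2.$$
By (5), it follows that $\operatorname{avg}_EL-\operatorname{avg}_{E'}L\lesssim h$.

Let $a$ be an affine function supporting $L$ at $x$, and put $G=L-a\ge0$. Since $G$ is convex and $G(x)=0$, we have $\operatorname{avg}_{E'}G\le\frac12\operatorname{avg}_EG$. The function $a$ has the same average on $E$ and $E'$. Therefore $\operatorname{avg}_EG\lesssim h$, and (1) gives $0\le G\lesssim h$ on $E'$.

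The convex function $w\mapsto G(x+Aw)$ is thus bounded by $O(h)$ on $B/2$, so it is $O(h)$-Lipschitz on $B/4$. By (7), $|G(z)-G(\theta)|\lesssim\alpha$ whenever $\pi_z(\theta)>0$. The combination (7) reproduces $a$ exactly, which proves the claim. ∎

The second round uses new users, so Claim 13 applies conditionally on $f$. Together with Lemma 11 and Claim 14, it proves Theorem 12. ∎

**Remark 1.** *The same bound holds for the empirical risk of an arbitrary fixed data set. Let every user take part in all four calls to Lemma 9, with privacy parameter $\varepsilon/4$ in each. The proof of that lemma applies unchanged to empirical means.*

## IV. A Lower Bound for Any Number of Rounds

We now show that Theorem 12 is optimal, including its logarithm. Let $p\ge2$, $\mathcal C=B$ and $\mathcal D=S^{p-1}\times[-1,1]$, and consider the least absolute deviations loss
$$\ell(\theta;(u,t))=|\langle u,\theta\rangle-t|.\tag{8}$$

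**Theorem 15.** *Let $\alpha$ be sufficiently small. Suppose an $\varepsilon$-LDP protocol solves all tilts for the loss (8) with error $\alpha$, with probability at least $2/3$ under every distribution. Then, whatever its number of rounds,*
$$n\gtrsim\varepsilon^{-2}\alpha^{-(p+1)/2}\log(1/\alpha).$$

The proof hides bumps of width $\delta\asymp\sqrt\alpha$ and height about $\delta^2$ in a quadratic risk. Each bump is created by the users whose hyperplanes pass near it. We show that a user reveals $O(\varepsilon^2\delta^{p+1})$ information about a bump in a random place, even if the protocol knows all the other bumps.

### A. The Information in a Transcript

Fix an input $d^\circ$, and let $\nu$ be the law of the transcript $Z$ when all users hold $d^\circ$. On inputs $d_1,\dots,d_n$, the transcript has density $\prod_iq_i(Z,d_i)$ with respect to $\nu$. Here $q_i(Z,d)$ is the product, over the messages of user $i$, of their conditional likelihood ratios under $d$ and $d^\circ$. By privacy, we may take $e^{-\varepsilon}\le q_i\le e^\varepsilon$. Write $Q_{\mathcal P}$ for the law of $Z$ when the inputs are i.i.d. from $\mathcal P$.

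**Lemma 16.** *For all distributions $\mathcal P$ and $\mathcal P'$ on any data universe,*
$$\mathrm{KL}(Q_{\mathcal P}\|Q_{\mathcal P'})\lesssim\sum_{i=1}^n\mathbb E_{Z\sim Q_{\mathcal P}}\Big(\int(q_i(Z,\cdot)-1)\,d(\mathcal P'-\mathcal P)\Big)^2.$$

*Proof:* We have $dQ_{\mathcal P'}/dQ_{\mathcal P}=\prod_i(1+a_i)$, where
$$a_i=\frac{\int(q_i-1)\,d(\mathcal P'-\mathcal P)}{\int q_i\,d\mathcal P}.$$
The measure $(1+a_i)Q_{\mathcal P}$ is the law of $Z$ when user $i$ alone switches to $\mathcal P'$. Hence $\mathbb E_{Q_{\mathcal P}}a_i=0$. Also $1+a_i\ge e^{-2}$, so $-\log(1+a_i)\le-a_i+O(a_i^2)$. Take expectations, sum over $i$, and use $\int q_i\,d\mathcal P\ge e^{-1}$. ∎

### B. The Bumps

Let $\chi$ be a nonzero, even, smooth function supported in $[-\frac12,\frac12]$. Let $\psi$ be a positive multiple of the $4p$-th derivative of $\chi*\chi$, scaled so that $\gamma=\psi''$ satisfies $|\gamma|\le1/(2p)$. The Fourier transform $\hat\psi(\xi)$ is a positive multiple of $\xi^{4p}\hat\chi(\xi)^2\ge0$. Therefore
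$$\psi(0)>0,\qquad\int\gamma=0,\qquad|\hat\gamma(\xi)|^2\lesssim|\xi|^{p-1}.$$
Two integrations by parts give $\int|a-r|\gamma(r)\,dr=2\psi(a)$ for every real $a$.

Put $\Psi(w)=\mathbb E_u\psi(\langle u,w\rangle)$, where $u$ is uniform on the sphere. Both $\Psi(w)$ and $\nabla\Psi(w)$ tend to zero as $\|w\|\to\infty$, because $\Pr[|\langle u,w\rangle|\le1]\to0$. Since $\Psi(0)>0$, we can fix a point $w_0$ with $\nabla\Psi(w_0)\ne0$.

Let $\mathcal P_0$ be the uniform distribution on $\mathcal D$. For small $\delta>0$, define
$$g_z(u,t)=\gamma\big((t-\langle u,z\rangle)/\delta\big).$$
For $z\in B/4$, the identities above give
$$\int g_z\,d\mathcal P_0=0,\qquad\int\ell(\theta;\cdot)\,g_z\,d\mathcal P_0=\delta^2\,\Psi\big((\theta-z)/\delta\big).\tag{9}$$

**Lemma 17.** *For every $q\in L^2(\mathcal P_0)$,*
$$\int_{\mathbb R^p}\Big(\int q\,g_z\,d\mathcal P_0\Big)^2dz\lesssim\delta^{p+1}\|q\|_{L^2(\mathcal P_0)}^2.$$

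*Proof:* Let $\varphi$ be smooth and compactly supported on $\mathbb R^p$. Put $G(u,t)=\int\varphi(z)g_z(u,t)\,dz$ for $t\in\mathbb R$. The Fourier transform of $G$ in $t$, at frequency $r$, is $\delta\hat\gamma(\delta r)\hat\varphi(ru)$. By Plancherel's theorem and polar coordinates,
$$\|G\|_{L^2(\mathcal P_0)}^2\lesssim\delta^2\int_{\mathbb R^p}|\hat\gamma(\delta\|\xi\|)|^2\,\|\xi\|^{1-p}\,|\hat\varphi(\xi)|^2\,d\xi\lesssim\delta^{p+1}\|\varphi\|_2^2.$$
Hence
$$\int\varphi(z)\Big(\int qg_z\,d\mathcal P_0\Big)dz=\int qG\,d\mathcal P_0\lesssim\delta^{(p+1)/2}\|q\|_{L^2(\mathcal P_0)}\|\varphi\|_2.$$
Take the supremum over $\|\varphi\|_2\le1$. ∎

### C. Proof of Theorem 15

Let $s=\lfloor\delta^{-1/(2p+2)}\rfloor$, and draw the points of $S=(z_1,\dots,z_s)$ independently and uniformly from $B/4$. Call a tuple *good* if it has two properties:

- its points are at least $\sqrt\delta$ apart;
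- no slab $\{z:|\langle u,z\rangle-t|\le\delta\}$, with $(u,t)\in\mathcal D$, contains more than $p$ of its points.

Within $B$, every such slab lies in one of $O(\delta^{-p})$ fixed slabs of width $O(\delta)$. By a union bound, $S$ fails to be good with probability $O(s^2\delta^{p/2}+s^{p+1}\delta)$. This is at most $1/2$ for small $\delta$. If $S$ is good, so is the tuple $S_{-j}$ obtained by deleting $z_j$.

For a good tuple $S$, the function $\rho_S=1+\sum_{z\in S}g_z$ takes values in $[\frac12,\frac32]$. It is therefore a probability density with respect to $\mathcal P_0$. Write $L_S$ for the corresponding risk and $Q_S$ for the law of the transcript. In the interior of $B$,
$$\nabla^2L_S(\theta)=\mathbb E_u\big[\rho_S(u,\langle u,\theta\rangle)\,uu^{\mathsf T}\big],\qquad\text{so}\quad\tfrac1{2p}I\preceq\nabla^2L_S\preceq I.\tag{10}$$

**Claim 18.** *There is a constant $c>0$ such that the following holds for small $\delta$. If $S$ is good and $j\ne k$, then no output solves all tilts with error $c\delta^2$ for both $L_{S_{-j}}$ and $L_{S_{-k}}$.*

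*Proof:* Call these two risks $L_j$ and $L_k$. Let $\theta_0=z_k+\delta w_0\in B/2$ and $y=\nabla L_j(\theta_0)\in B$. By (9),
$$y-\nabla L_k(\theta_0)=\delta\,\nabla\Psi(w_0)-\delta\,\nabla\Psi\big(w_0+(z_k-z_j)/\delta\big).$$
Since $\|z_k-z_j\|/\delta\ge\delta^{-1/2}$, this vector has norm $\asymp\delta$.

Suppose that $\theta$ minimizes $L_j-\langle y,\cdot\rangle$ to within $c\delta^2$. By (10), $\|\theta-\theta_0\|\le2\sqrt{pc}\,\delta$. For small $c$, it follows that $\|\nabla L_k(\theta)-y\|\asymp\delta$, with constants independent of $c$. A gradient step from $\theta$ with step size 1 stays in $B$. By (10), it lowers $L_k-\langle y,\cdot\rangle$ by at least $\frac12\|\nabla L_k(\theta)-y\|^2$. This exceeds $c\delta^2$ when $c$ is small enough. ∎

Choose $\delta$ so that $\alpha=c\delta^2$. Fix a good $S$, and let $\mathcal A_j$ be the event that the output is correct for $L_{S_{-j}}$. By assumption, $Q_{S_{-j}}(\mathcal A_j)\ge2/3$. The data processing inequality gives
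$$\mathrm{KL}(Q_{S_{-j}}\|Q_S)\ge\tfrac23\log\frac1{Q_S(\mathcal A_j)}-\log2.$$
By Claim 18 the events $\mathcal A_j$ are disjoint, so $\sum_jQ_S(\mathcal A_j)\le1$. By Jensen's inequality, the average of these divergences over $j$ is at least $\frac23\log s-\log2$. Averaging over $S$ and using symmetry, we obtain
$$\mathbb E_S\big[\mathbf 1_{S\text{ good}}\,\mathrm{KL}(Q_{S_{-s}}\|Q_S)\big]\gtrsim\log(1/\delta).\tag{11}$$

On the other hand, Lemma 16 bounds the left side of (11) by a constant times
$$\mathbb E_{S_{-s}}\Big[\mathbf 1_{S_{-s}\text{ good}}\sum_{i=1}^n\mathbb E_{Z\sim Q_{S_{-s}}}\,\mathbb E_{z_s}\Big(\int(q_i(Z,\cdot)-1)\,g_{z_s}\,d\mathcal P_0\Big)^2\Big].$$
We could move $\mathbb E_{z_s}$ inside because $Q_{S_{-s}}$ does not depend on $z_s$. Since $|q_i-1|\le2\varepsilon$, Lemma 17 bounds this expression by $O(n\varepsilon^2\delta^{p+1})$. Thus $n\varepsilon^2\delta^{p+1}\gtrsim\log(1/\delta)$, which proves Theorem 15. ∎

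## V. Conclusions

This paper determines how interaction affects the cost of learning a whole convex risk function under local privacy, in every fixed dimension.

**On the positive side,** one exchange of feedback is enough. A first round that measures the shape of the risk lets the second round reach the best accuracy available to any protocol. The feedback consists of a single convex function.

**On the negative side,** postponing the choice of objective is costly from dimension four onward. The number of users must grow like $\alpha^{-(p+1)/2}\log(1/\alpha)$, even if only a linear term is left open.

We have not optimized the dependence on $p$ or the running time, and logarithmic gaps remain for one-round protocols. It would also be interesting to know which other families of linear queries are answered optimally in two rounds.

## Appendix A. A One-Bit Local Randomizer

*Proof of Lemma 9:* Projecting onto the span of $W$, we may assume that the space is finite-dimensional. Each user is assigned an independent public standard Gaussian vector $G$.

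A user holding $v$ draws a unit vector $U$ with mean $v/R$. To do so, she takes $U=\pm v/\|v\|$ with probabilities $(1\pm\|v\|/R)/2$, using any fixed direction if $v=0$. She computes $\operatorname{sign}\langle G,U\rangle$, flips it with probability $1/(e^\varepsilon+1)$, and sends the result $b$. This is $\varepsilon$-LDP.

Since $\mathbb E[G\operatorname{sign}\langle G,U\rangle\mid U]=\sqrt{2/\pi}\,U$, the vector
$$Y=R\sqrt{\pi/2}\,\coth(\varepsilon/2)\,bG$$
has mean $v$. Also $|\langle w,Y\rangle|\lesssim(R/\varepsilon)|\langle w,G\rangle|$, so $\langle w,Y\rangle$ is subgaussian with parameter $O(R\|w\|/\varepsilon)$. The server averages these independent variables over the $m$ users. The subgaussian tail bound and a union bound over $W$ finish the proof. ∎

## Appendix B. One-Round Protocols

This appendix proves the remaining entries of Figure 1.

**Theorem 19.** *Let $\alpha$ be sufficiently small, and require success probability $2/3$.*

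1) *One round suffices for uniform approximation with $O(\varepsilon^{-2}\alpha^{-(p-1)}\log(1/\alpha))$ users if $p\ge4$, and with $O(\varepsilon^{-2}\alpha^{-2}\log^4(1/\alpha))$ users if $p\le3$.*
2) *For $p\ge2$, solving all tilts for the loss (8) in one round requires $\Omega(\varepsilon^{-2}\alpha^{-(p-1)})$ users.*
3) *For every $p$, solving all tilts for linear losses requires $\Omega(\varepsilon^{-2}\alpha^{-2})$ users, with any number of rounds.*

*Proof:* For part 1, run HIERARCHY with reference $0$ and with $\alpha^2$ in place of $\alpha$. Output its estimate of $I_{\alpha^2}L$. By (3), $|J_{\alpha^2}L|\le\alpha$. By Lemma 10, the estimation error is $O(\sigma\alpha^{(3-p)/2})$ for $p\ge4$ and $O(\sigma\log^{3/2}(1/\alpha))$ for $p\le3$. The stated numbers of users make these errors $O(\alpha)$.

For part 2, use the notation of Section IV. For $z\in B/4$, let $\mathcal P_z^\pm$ be the law of $(u,\langle u,z\rangle+\delta r)$. Here $u$ is uniform, and $r$ is independent of $u$ with density $(1\pm\gamma)/2$ on $[-1,1]$. Then $\mathcal P_z^+-\mathcal P_z^-=(2/\delta)g_z\mathcal P_0$. The two risks are $\delta\,\Phi^\pm((\theta-z)/\delta)$, where
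$$\Phi^\pm(w)=\mathbb E|\langle u,w\rangle-r|.$$
These functions are continuously differentiable, do not depend on $z$ or $\delta$, and satisfy $\Phi^+-\Phi^-=2\Psi$. They are strictly convex, because for $w\ne w'$ the variable $r$ lies strictly between $\langle u,w\rangle$ and $\langle u,w'\rangle$ with positive probability.

Take $y=\nabla\Phi^+(w_0)\in B$. The point $w_0$ is the unique minimizer of $\Phi^+-\langle y,\cdot\rangle$. Since $\nabla\Psi(w_0)\ne0$, some point $w_1$ is strictly better than $w_0$ for $\Phi^--\langle y,\cdot\rangle$. By continuity, there is a $c>0$ such that every $c$-minimizer of the first function is worse than $w_1$ by more than $c$ for the second. For small $\delta$, both $z+\delta w_0$ and $z+\delta w_1$ lie in $B$. A protocol with error $\alpha=c\delta$ therefore distinguishes $\mathcal P_z^+$ from $\mathcal P_z^-$, and
$$\mathrm{KL}(Q_{\mathcal P_z^+}\|Q_{\mathcal P_z^-})\gtrsim1\quad\text{for every }z\in B/4.$$

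In a one-round protocol, $q_i(Z,\cdot)$ depends only on the coins in the transcript and the reply of user $i$. Under any input distribution, their joint law is at most $e^\varepsilon$ times their law under $\nu$. So in Lemma 16 we may take the expectations under $\nu$, which does not depend on $z$. Averaging over $z$ with Lemma 17 gives $1\lesssim n\varepsilon^2\delta^{-2}\delta^{p+1}$, as required.

Part 3 is standard [7, 8]. Take $\mathcal C=B$ and $\ell(\theta;d)=d\theta_1$, where $d\in\{-1,1\}$ has mean $2\alpha$ or $-2\alpha$. No point is an $\alpha$-minimizer in both cases. Lemma 16 bounds the divergence between the two transcript laws by $O(n\varepsilon^2\alpha^2)$. ∎

## Appendix C. Case Study: Averaging Convex Sets

Suppose that each user holds a nonempty compact convex subset $K$ of the unit ball of $\mathbb R^k$. Its support function is $h_K(w)=\max_{x\in K}\langle w,x\rangle$. The *mean set* is the convex set whose support function is $\mathbb Eh_K$. The Hausdorff distance between two convex sets equals the largest difference between their support functions on the unit sphere.

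**Corollary 20.** *For fixed $k\ge5$, estimating the mean set to Hausdorff distance $\alpha$ under $\varepsilon$-LDP takes $\Theta(\varepsilon^{-2}\alpha^{-k/2}\log(1/\alpha))$ users. Two rounds attain this bound, whereas one round requires $\Omega(\varepsilon^{-2}\alpha^{-(k-2)})$ users.*

*Proof:* Put $p=k-1$. Each facet of the cube $[-p^{-1/2},p^{-1/2}]^k$ is congruent to a convex subset of the unit ball of $\mathbb R^p$. On each facet, $h_K$ is convex, 1-Lipschitz and bounded by 2. Apply Theorem 12 to the $2k$ facets in parallel, with disjoint sets of users. By homogeneity, this estimates $\mathbb Eh_K$ on the unit sphere to within $O(\alpha)$. Output a convex set whose support function fits the estimate to within $\alpha$ of the best possible fit.

For the lower bounds, map $(u,t)\in S^{p-1}\times[-1,1]$ to the segment with endpoints $\pm(u,t)/\sqrt2$. Its support function at $(\theta,-1)$ is $|\langle u,\theta\rangle-t|/\sqrt2$. An estimate of the mean set therefore gives a uniform approximation of the risk for the loss (8), and Theorems 15 and 19(2) apply. ∎
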